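\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}

\title{Power-Law Heterogeneous Beliefs Let Fictitious Play Beat the Price of Anarchy in Party Affiliation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differences in initial beliefs fade under fictitious play, yet simulations of a stag hunt suggest that they steer learning toward better equilibria. We prove a guarantee of this kind that holds on every network. We consider party affiliation games, which include weighted Max-Cut, played by $n$ continuum populations whose agents hold opposing priors with power-law distributed confidence. For almost every common bias of the priors, and in the limit of large prior weight, fictitious play approaches Nash equilibria whose welfare gain over random play is an $\Omega(1/\log n)$ fraction of the optimal gain. The exponent of the power law depends only on $n$. This order matches the semidefinite programming guarantee of Charikar and Wirth, and it is tight for these priors. Other exponents give $9/16$ of the optimal welfare, against the price-of-anarchy bound of $1/2$, and almost perfect coordination when that is feasible. The guarantees also hold for smooth fictitious play with sufficiently precise responses, and a version holds for nondegenerate coordination network games with a completely mixed equilibrium. In contrast, homogeneous beliefs and uniformly distributed confidence guarantee no positive fraction of the optimal gain. We make no claim about the time that learning takes.
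\end{abstract}

\section{Introduction}

Fictitious play (FP) and smooth fictitious play (SFP) are the basic models of belief-based learning. An agent adds her observations of the opponents to a prior and responds, exactly or smoothly, to the result. In coordination games these processes approach the set of equilibria \cite{MS,HS}. On a network, that says little about the quality of the outcome. Consider \emph{party affiliation games} \cite{FPT,CMS}, in which each vertex chooses one of two sides and each edge rewards either agreement or disagreement. A strict Nash equilibrium can be barely better than random play even when all edges can be satisfied at once, and maximizing welfare contains Max-Cut as a special case.

Hu, Soh and Piliouras \cite{HSP} place a population of agents with \emph{heterogeneous beliefs} at each vertex. They prove that the heterogeneity vanishes in the limit. They also observe numerically, in a two-population stag hunt, that a larger initial variance enlarges the region of attraction of the payoff dominant equilibrium. If this effect extends to general networks, then a transient feature of the priors must be doing useful work on an NP-hard problem. We therefore ask:

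\emph{Can heterogeneous beliefs guarantee a good equilibrium on every network? If so, how good, and which feature of the heterogeneity is responsible?}

\textbf{Model and Solutions.} We use the learning rule of \cite{HSP} in discrete time, with exact or logit responses. Each prior consists of a bias $b$ that is common to all agents and a private part worth up to $M$ rounds of observations. In a party affiliation game, the private part favors one of the two sides, chosen by a fair coin, with a confidence $\xi\in[0,1]$ distributed as $\Pr(\xi\le y)=y^\alpha$. We measure an outcome by its \emph{gain}, the relative increase in welfare over uniformly random play, and we write $g$ for the optimal gain.

Our main result (Theorem \ref{thm:main}) is that for every party affiliation game, every $\alpha\in(0,1)$ and almost every $b$, the equilibria approached by FP have gain at least
\[
(\alpha g)^{\frac{1+\alpha}{1-\alpha}}-o(1)\qquad\text{as }M\to\infty .
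\]
The same holds for SFP once the responses are precise enough, depending on $M$. With $n$ populations and $\alpha=1/(1+\ln n)$, the bound is $\Omega(g/\log n)$. With $\alpha=1/2$, it gives $9/16$ of the optimal welfare (Corollary \ref{cor:ratios}). If $g\ge1-\varepsilon$ and $\alpha=1-\varepsilon$, the gain is $1-O(1/\log(1/\varepsilon))$ (Theorem \ref{thm:near}). Theorem \ref{thm:general} extends the main bound to nondegenerate coordination network games with any number of strategies and a completely mixed equilibrium, using priors built around that equilibrium.

The mechanism has three parts. First, in the early rounds only the least confident agents react to the evidence. Under a power law this phase is self-similar, and it lasts long enough for the direction of aggregate play to settle at a second-order critical point of the welfare on an $\ell_p$ sphere, where $p=1+1/\alpha$ (Theorem \ref{thm:early}). Second, every such point is approximately optimal (Lemma \ref{lem:cert}). Third, a gain reached in this phase survives the later homogenization of beliefs (Proposition \ref{prop:ratchet}). Most of the work is in the first part, because the aggregate response has infinite slope at indifference and the usual arguments for avoiding saddle points do not apply there.

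What matters is the abundance of weakly held priors, and variance alone is not enough. Uniform confidence ($\alpha=1$) has a larger variance than any $\alpha<1$. Yet on a network of six populations with $g$ close to $1$, it leads from almost every bias to a gain close to $0$ (Theorem \ref{thm:fail}). We also show that no exponent avoids the logarithmic loss (Theorem \ref{thm:tight}).

\paragraph{Related Works.}
The closest work is \cite{HSP}, whose selection result is numerical. Fudenberg and Takahashi \cite{FT} give conditions under which heterogeneous SFP behaves asymptotically like homogeneous SFP. Hopkins \cite{Hop} showed that a population of exact fictitious players aggregates to a smooth, gradient-like dynamic, and we build on that idea.

Learning is known to avoid the worst equilibria in several structured settings. These include congestion games \cite{KPT}, load balancing games and coordination on stars \cite{PP}, some classes of potential games \cite{Sak}, and pure coordination on amenable graphs \cite{HRT}. Balcan, Blum and Mansour \cite{BBM} treat party affiliation games in which the agents are given a good profile as advice. Log-linear learning concentrates on optimal profiles in the long run \cite{Blu}, but it relies on persistent random mistakes to leave bad equilibria. We know of no earlier guarantee above $1/2$, valid for all party affiliation games, for a deterministic learning process without advice.

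Approximation algorithms provide the benchmark. Charikar and Wirth \cite{CW} obtain gains $\Omega(g/\log n)$ and $\Omega(g/\log(1/g))$ by semidefinite programming. The first is nearly optimal under quasi-polynomial reductions \cite{MZ}, and the second is optimal under the Unique Games Conjecture \cite{KO}. We obtain both orders. Our constant $9/16$ is well below the Goemans--Williamson ratio \cite{GW}. Also, we give no bound on the required $M$, so our results concern equilibrium selection and do not provide a polynomial-time algorithm. Quadratic maximization over $\ell_p$ balls is studied in \cite{KNS}. The use of second-order conditions to certify approximate optimality is known from low-rank semidefinite programming \cite{Mon}. Other borrowed techniques are credited where they are used.

\section{Preliminaries}

\paragraph{Population Network Games.}
Let $(V,E)$ be a graph with $n$ vertices and no loops, and let $V_i$ be the set of neighbors of $i$. Each vertex is a continuum population whose agents have $k\ge2$ pure strategies. Against mean strategies $x_j$, an agent of population $i$ who plays $x_i$ earns $\sum_{j\in V_i}x_i^\top A_{ij}x_j$. We consider \emph{coordination} network games, in which $A_{ij}=A_{ji}^\top$. The social welfare is $\SW(x)=\sum_i\sum_{j\in V_i}x_i^\top A_{ij}x_j$. Throughout, the game has a completely mixed Nash equilibrium $x^\circ$, which serves as the baseline. Put
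\[
w_{ij}=\tfrac14\max_{a,a',c,c'}\big|(e_a-e_{a'})^\top A_{ij}(e_c-e_{c'})\big|,\qquad d_i=\sum_{j\in V_i}w_{ij},\qquad W=\sum_i d_i,\qquad \pi_i=\frac{d_i}{W},
\]
and assume that every $d_i$ is positive. The \emph{gain} and the \emph{optimal gain} are
\[
G(x)=\frac{\SW(x)-\SW(x^\circ)}{W},\qquad g=\max_x G(x).
\]

Let $\mathcal T$ be the space of vectors $v=(v_i)_{i\in V}$ in which each $v_i\in\R^k$ has coordinate sum zero. We give it the inner product $(v,v')=\sum_i\pi_i v_i^\top v_i'$. Let $(\A v)_i$ be the orthogonal projection of $d_i^{-1}\sum_{j\in V_i}A_{ij}v_j$ onto the vectors with sum zero. Then $\A$ is self-adjoint on $\mathcal T$. Write $q(v)=(v,\A v)$. Since all strategies earn the same payoff against $x^\circ$, we have $G(x)=q(x-x^\circ)$.

\paragraph{Smooth Fictitious Play.}
An agent of population $i$ starts with the weight vector
\[
\lambda x_j^\circ+b_j+M\zeta_j
\]
on the strategies of each neighbor $j$. Here $b\in\mathcal T$ is the \emph{common bias}, and $\zeta\in\mathcal T$ is private, with a law that may depend on $i$. The initial sum of weights is $\lambda=\lambda_0M$, where the constant $\lambda_0$ is large enough to make all weights positive for large $M$. We only consider such $M$, with $M\ge1$.

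After round $t$, the agent adds the mean strategy $x_j(t)$ of population $j$ to her weights. Her belief is the normalized weight vector. She plays each strategy with probability proportional to $\exp(\beta u)$, where $u$ is its expected payoff under her beliefs. The case $\beta=\infty$ is FP, in which she plays a best response. We call $\theta=(\A\zeta)_i$ her \emph{inclination}.

\begin{assumption}\label{as:prior}
In each population, $\zeta$ is bounded and its law does not depend on $M$. For $a\ne a'$, the difference $\theta_a-\theta_{a'}$ has no atoms.
\end{assumption}

Define
\[
X(t)=b+\sum_{t'<t}\big(x(t')-x^\circ\big),\qquad \mu(t)=x^\circ+\frac{X(t)}{\lambda+t}.
\]
An agent's belief at time $t$ is $\mu(t)+M\zeta/(\lambda+t)$. Hence the variance of beliefs decays quadratically, as in \cite{HSP}, and all beliefs merge with $\mu(t)$.

\begin{definition}\label{def:secure}
Learning \emph{secures the gain $\gamma$ from the bias $b$} if the following holds. For every $\delta>0$ and every sufficiently large $M$, there is a finite $\beta_0$ such that
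\[
\liminf_{t\to\infty}G(\mu(t))\ge\gamma-\delta\qquad\text{for all }\beta\in[\beta_0,\infty].
\]
\end{definition}

\paragraph{Party Affiliation Games.}
Here the strategies are $\pm1$ and each edge has a real weight $J_{ij}=J_{ji}$. When its endpoints play $a_i$ and $a_j$, each earns $|J_{ij}|+J_{ij}a_ia_j$. The baseline $x^\circ$ is uniform play, and $w_{ij}=|J_{ij}|$. We identify a mixed strategy, or a vector with sum zero, with the difference of its two coordinates. Put $P_{ij}=J_{ij}/d_i$ and $\langle u,v\rangle=\sum_i\pi_iu_iv_i$. A profile $m\in[-1,1]^V$ then has
\[
G(m)=q(m)=\langle m,Pm\rangle,\qquad \SW(m)=W\,(1+G(m)).
\]

\begin{definition}\label{def:power}
Let $\alpha\in(0,1]$. Under \emph{power-law priors with exponent $\alpha$}, each agent has a favorite side $\sigma$, uniform on $\{\pm1\}$, and an independent confidence $\xi\in[0,1]$ with $\Pr(\xi\le y)=y^\alpha$. If she belongs to population $i$, then $\zeta_j=\xi\sigma\sgn(J_{ij})$.
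\end{definition}

Thus she acts as if she had seen $M\xi$ extra rounds in which every neighbor rewarded her favorite side. Assumption \ref{as:prior} holds for these priors. They differ from those of \cite{HSP} in that an agent's beliefs about different neighbors are correlated and, for $\alpha<1$, have an unbounded density.

\section{Belief Dynamics in Coordination Network Games}

Up to an additive constant, an agent's vector of expected payoffs is a positive multiple of $\theta+(\A X(t))_i/M$. Under FP, the system therefore follows the recursion
\begin{equation}\label{eq:rec}
X(t+1)=X(t)+F\big(\A X(t)/M\big),\qquad F_i(y)=\Ex\big[e_{\arg\max_a(y_{ia}+\theta_a)}\big]-x_i^\circ .
\end{equation}
By Assumption \ref{as:prior}, $F$ is continuous. We first record that beliefs approach equilibrium on any network. The proof is the standard potential argument \cite{MS,HS}, with the error terms made explicit.

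\begin{proposition}[\textbf{Convergence of Beliefs}]\label{prop:conv}
Under Assumption \ref{as:prior}, $\mu(t)$ approaches the set of Nash equilibria if $\beta=\infty$, and the set of logit Quantal Response Equilibria (QRE) if $\beta<\infty$. Moreover, for $t\ge T$,
\begin{equation}\label{eq:late}
G(\mu(t))\ge G(\mu(T))-\frac{CM}{\lambda+T}-\frac C\beta ,
\end{equation}
where $C$ does not depend on $M$, $\beta$, $T$ or $t$.
\end{proposition}

The priors matter on the time scale $M$. Fix $b$ and let $\beta=\infty$. By \eqref{eq:rec} and the Arzel\`a--Ascoli theorem, every sequence $M\to\infty$ has a subsequence along which $X(\lfloor Ms\rfloor)/M$ converges locally uniformly in $s$. The limit is a $C^1$ solution of
\begin{equation}\label{eq:limit}
\dot Z=F(\A Z),\qquad Z(0)=0 .
\end{equation}
We call it a \emph{limit path from $b$}. Equation \eqref{eq:limit} may have many solutions, and the bias decides which of them occur. The quantity $q(\dot Z(s))$ is the gain of current play.

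\begin{proposition}[\textbf{Gains Survive Homogenization}]\label{prop:ratchet}
Under Assumption \ref{as:prior}, $q(\dot Z(s))$ is nondecreasing along every limit path. If every limit path from $b$ satisfies $q(\dot Z(s))\ge\gamma$ for some $s$, then learning secures the gain $\gamma$ from $b$.
\end{proposition}

It thus suffices to find one moment at which play is good. In a party affiliation game with power-law priors, \eqref{eq:rec} becomes
\[
X(t+1)=X(t)+f\big(PX(t)/M\big),\qquad f(y)=\Ex\,\sgn(y+\xi\sigma)=\sgn(y)\min\{1,|y|\}^\alpha .
\]
Scalar functions act on vectors coordinatewise. As long as $\|X(t)\|_\infty\le M$, we may replace $f$ by the homogeneous function
\[
\varphi(y)=\sgn(y)|y|^\alpha .
\]
We analyze this early phase in a form that also covers games with more strategies. Let $\pi$ be a positive probability vector on a finite set $I$, and write $\langle u,v\rangle=\sum_i\pi_iu_iv_i$. Call a matrix $P$ \emph{admissible} if
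\[
\pi_iP_{ij}=\pi_jP_{ji},\qquad P_{ii}=0,\qquad 0<\sum_j|P_{ij}|\le1 .
\]
The matrix $P$ of a party affiliation game is admissible.

\begin{definition}\label{def:stable}
Let $\alpha\in(0,1)$ and $p=1+1/\alpha$. A profile $m\in[-1,1]^I$ is \emph{stable} if $m=\varphi(Pm)$, no coordinate of $m$ is zero, and
\begin{equation}\label{eq:stable}
\langle v,Pv\rangle\le\frac1\alpha\sum_i\pi_i|m_i|^{p-2}v_i^2\qquad\text{for all }v\in\R^I .
\end{equation}
\end{definition}

\begin{theorem}[\textbf{The Early Phase Finds a Stable Profile}]\label{thm:early}
Let $P$ be admissible and $\alpha\in(0,1)$. Consider the recursion
\begin{equation}\label{eq:early}
X(t+1)=X(t)+\varphi\big(PX(t)/M\big),\qquad X(0)=b .
\end{equation}
For Lebesgue-almost every $b\in\R^I$, there are a stable profile $m^*$ and times $t_M$ with the following properties. For large $M$, we have $\|X(t)\|_\infty\le M$ for all $t\le t_M$. As $M\to\infty$,
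\[
\frac{t_M}{M}\to\frac1{1-\alpha},\qquad \frac{X(t_M)}{M}\to m^* .
\]
\end{theorem}

\begin{proof}[Proof sketch]
After division by its natural scale, $X(t)$ follows an Euler scheme for
\begin{equation}\label{eq:ode}
\dot m=\varphi(Pm)-m
\end{equation}
over a time interval whose length is about $\ln M$. The function $\frac12\langle m,Pm\rangle-\frac1p\sum_i\pi_i|m_i|^p$ increases along \eqref{eq:ode}, and \eqref{eq:stable} is its second-order condition. The vector field is singular where some $(Pm)_i$ vanishes. Near such points the flow stretches certain surfaces arbitrarily fast but cannot fold them, so almost no trajectory converges to the singular set. Away from it, the \L ojasiewicz inequality and the center-stable manifold theorem apply. The full proof is in Appendix A.
\end{proof}

\section{Equilibrium Selection in Population Network Games}

A Nash equilibrium is tested only against deviations by one population. Inequality \eqref{eq:stable} tests a profile against all directions, including the direction of a global optimum.

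\begin{lemma}[\textbf{Stable Profiles Are Approximately Optimal}]\label{lem:cert}
Let $P$ be admissible and $g_P=\max_{v\in[-1,1]^I}\langle v,Pv\rangle$. Every stable profile $m$ satisfies
\[
\sum_i\pi_i|m_i|^{p-2}\ge\alpha g_P\qquad\text{and}\qquad\langle m,Pm\rangle\ge(\alpha g_P)^{\frac{1+\alpha}{1-\alpha}} .
\]
\end{lemma}

\begin{proof}
For the first inequality, apply \eqref{eq:stable} to a maximizer $v$. Since $(Pm)_i=\sgn(m_i)|m_i|^{p-1}$, Jensen's inequality gives
\[
\langle m,Pm\rangle=\sum_i\pi_i|m_i|^p\ge\Big(\sum_i\pi_i|m_i|^{p-2}\Big)^{p/(p-2)} .
\]
Finally, $p/(p-2)=(1+\alpha)/(1-\alpha)$.
\end{proof}

\subsection{Party Affiliation Games}

\begin{theorem}[\textbf{Selection on Every Network}]\label{thm:main}
Consider any party affiliation game and power-law priors with exponent $\alpha\in(0,1)$. From almost every common bias, learning secures the gain
\[
(\alpha g)^{\frac{1+\alpha}{1-\alpha}} .
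\]
\end{theorem}

\begin{proof}
Take $b$ and $m^*$ as in Theorem \ref{thm:early}, and put $s_0=1/(1-\alpha)$. Up to time $t_M$, FP coincides with \eqref{eq:early}. Hence every limit path from $b$ has $Z(s_0)=m^*$ and $\dot Z(s_0)=f(Pm^*)=m^*$. Apply Lemma \ref{lem:cert} and Proposition \ref{prop:ratchet}.
\end{proof}

In particular, suppose that $b$ is drawn from any fixed density. Then the probability that FP falls short of this gain by more than a fixed $\delta>0$ tends to zero as $M\to\infty$. The following choices of $\alpha$ make the bound concrete.

\begin{corollary}[\textbf{Approximation Ratios}]\label{cor:ratios}
In every party affiliation game with power-law priors, the following hold from almost every common bias.
\begin{enumerate}
\item If $n\ge3$ and $\alpha=1/(1+\ln n)$, learning secures the gain $g/(30(1+\ln n))$.
\item If $L\ge\max\{1,\ln(1/g)\}$ and $\alpha=1/(1+L)$, learning secures the gain $g/(30(1+L))$.
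\item If $\alpha=1/2$, learning secures the gain $g^3/8$. A profile with this gain has at least $9/16$ of the optimal welfare.
\end{enumerate}
\end{corollary}

The bound of Theorem \ref{thm:main} stays away from $1$ even when $g=1$. For $g$ close to $1$, we get more by following the limit path beyond time $s_0$.

\begin{theorem}[\textbf{Almost Perfect Coordination}]\label{thm:near}
There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, and consider a party affiliation game with $g\ge1-\varepsilon$ and power-law priors with exponent $1-\varepsilon$. From almost every common bias, learning secures the gain $1-C/\ln(1/\varepsilon)$.
\end{theorem}

\subsection{Network Coordination with Many Strategies}

Call a game \emph{nondegenerate} if no population has two distinct mixed strategies that earn the same payoff against every profile of its neighbors. Put $\rho=k\min_{i,a}x^\circ_{ia}\in(0,1]$. When $x^\circ$ is uniform, as in Max-$k$-Cut games, $\rho=1$.

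We use \emph{pairwise power-law priors}. A fraction $\rho$ of each population hesitates between two randomly chosen strategies, with power-law confidence. The other agents are initially committed to single strategies, in proportions that make the unbiased mean play equal to $x^\circ$. Appendix C gives the exact definition.

\begin{theorem}[\textbf{Selection with Many Strategies}]\label{thm:general}
Consider a nondegenerate coordination network game with a completely mixed equilibrium $x^\circ$, and pairwise power-law priors with exponent $\alpha\in(0,1)$. From almost every common bias, learning secures the gain
\[
\rho\Big(\frac{\alpha\rho g}{4k^2}\Big)^{\frac{1+\alpha}{1-\alpha}} .
\]
If $L\ge\max\{1,\ln(4k^2/(\rho g))\}$ and $\alpha=1/(1+L)$, this is at least $\rho^2g/(120k^2(1+L))$.
\end{theorem}

\section{Examples: Limits of Equilibrium Selection}

We now show that other priors can fail and that the logarithm in Corollary \ref{cor:ratios} is necessary. All games in this section are party affiliation games, and $\beta=\infty$. We say that FP \emph{locks into} a pure profile if, for every sufficiently large $M$, that profile is played from some round on.

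\subsection{Homogeneous Beliefs and Uniform Confidence}

\textbf{Game Description.} The first game is a cycle of four populations with two heavy edges and two light edges. The second has a core of four populations that can coordinate almost perfectly. It also has a pair of tightly linked populations of small total weight, which pull the core weakly toward a bad profile.

\textbf{Results.} Under uniform confidence the early dynamics are linear. The pair then makes up its mind first and imposes the bad profile on the core.

\begin{theorem}[\textbf{Variance Is Not Enough}]\label{thm:fail}
Let $0<\delta\le1/2$.
\begin{enumerate}
\item There is a game with $n=4$ and $g=1$ in which FP with homogeneous beliefs ($\zeta=0$) locks into a strict equilibrium of gain $\delta$ from a nonempty open set of biases.
\item There is a game with $n=6$ and $g\ge1-\delta$ in which FP with uniform confidence ($\alpha=1$) locks into a strict equilibrium of gain at most $\delta$ from almost every bias.
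\end{enumerate}
\end{theorem}

The variance of $\xi\sigma$ is $\alpha/(\alpha+2)$, which is largest at $\alpha=1$. By Theorem \ref{thm:near}, lowering the exponent in the second game from $1$ to $1-\delta$ raises the gain to $1-O(1/\log(1/\delta))$.

\subsection{Power-Law Confidence}

\textbf{Game Description.} The core is now built from a Hadamard matrix, so that its optimal gain is small. A single hub pulls on it just strongly enough to make a bad profile stable.

\textbf{Results.} For every exponent, a logarithmic factor is lost on some network.

\begin{theorem}[\textbf{Tightness of the Logarithm}]\label{thm:tight}
For every $\alpha\in(0,1)$ and every integer $l\ge1$, there is a game with $n=4^{l+1}+1$ and $2^{-l}/3\le g\le3\cdot2^{-l}$ that has the following property. From a nonempty open set of biases, FP with power-law priors of exponent $\alpha$ locks into a strict equilibrium of gain at most $3g/l$.
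\end{theorem}

\section{Conclusions}

In party affiliation games, power-law heterogeneity of confidence gives fictitious play a welfare guarantee on every network, for almost every common bias and large prior weight. The guaranteed gain has the same order as that of semidefinite programming, and this order is tight for the family of priors. The effect depends on the distribution of confidence near zero. Our results do not bound the required prior weight, and they do not cover finite populations or games without a completely mixed equilibrium.

\section*{Appendix A: Proofs omitted in Section 3}

In the appendices, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $M$ or $\beta$.

\subsection*{Proof of Proposition \ref{prop:conv}}

Let $H$ be the Shannon entropy and $u_i(\mu)=\sum_{j\in V_i}A_{ij}\mu_j$. With the convention $1/\infty=0$, define
\begin{align*}
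U(\mu)&=\tfrac12\SW(\mu)+\tfrac1\beta\sum_iH(\mu_i),\\
\mathrm{gap}(\mu)&=\sum_i\Big[\max_{y}\big(y^\top u_i(\mu)+\tfrac1\beta H(y)\big)-\mu_i^\top u_i(\mu)-\tfrac1\beta H(\mu_i)\Big],
\end{align*}
where $y$ ranges over mixed strategies. The gap is continuous and nonnegative. It vanishes exactly at the QRE, or at the Nash equilibria if $\beta=\infty$.

Put $\epsilon_t=1/(\lambda+t+1)$, so that $\mu(t+1)=\mu(t)+\epsilon_t(x(t)-\mu(t))$. Every agent's belief is within $CM\epsilon_t$ of $\mu(t)$. Her strategy therefore maximizes $y^\top u_i(\mu(t))+H(y)/\beta$ up to an error $CM\epsilon_t$. By concavity, the same is true of the mean strategy $x_i(t)$. Expanding the quadratic function $\SW$ and using the concavity of $H$, we get
\[
U(\mu(t+1))-U(\mu(t))\ge\epsilon_t\,\mathrm{gap}(\mu(t))-CM\epsilon_t^2 .
\]
Since $\sum_{t\ge T}\epsilon_t^2\le1/(\lambda+T)$ and $0\le H\le\ln k$, summation gives \eqref{eq:late}.

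Summation also gives $\sum_t\epsilon_t\,\mathrm{gap}(\mu(t))<\infty$. Suppose that the gap exceeds some $\delta>0$ infinitely often. The gap is uniformly continuous, $|\mu(t+1)-\mu(t)|\le C\epsilon_t$ and $\sum_t\epsilon_t=\infty$. So after each such time, the gap stays above $\delta/2$ on a block of rounds whose values $\epsilon_t$ sum to at least a fixed positive constant. This contradicts summability, and hence the gap tends to zero. Q.E.D.

\subsection*{Proof of Proposition \ref{prop:ratchet}}

Define the convex function
\[
\Phi(y)=\sum_i\pi_i\Big(\Ex\max_a(y_{ia}+\theta_a)-\Ex\max_a\theta_a-y_i^\top x_i^\circ\Big),\qquad y\in\mathcal T,
\]
where the $i$-th expectations are over population $i$. We have $\Phi(0)=0$ and $\nabla\Phi=F$. Consequently $F$ is monotone and $(y,F(y))\ge\Phi(y)$.

Let $Z$ be a limit path. For $h>0$, put $Y(s)=Z(s+h)-Z(s)$. By monotonicity,
\[
\frac{d}{ds}q(Y(s))=2\big(\A Z(s+h)-\A Z(s),\,F(\A Z(s+h))-F(\A Z(s))\big)\ge0 .
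\]
Dividing $q(Y(s))$ by $h^2$ and letting $h\to0$ shows that $q(\dot Z(s))$ is nondecreasing. Next,
\[
\frac d{ds}\Phi(\A Z)=q(\dot Z),\qquad \frac d{ds}q(Z)=2(\A Z,F(\A Z))\ge2\Phi(\A Z).
\]
If $q(\dot Z)$ reaches $\gamma$, two integrations give
\begin{equation}\label{eq:quad}
\liminf_{s\to\infty}\frac{q(Z(s))}{(\lambda_0+s)^2}\ge\gamma .
\end{equation}

Suppose that learning does not secure $\gamma$. Then for some $\delta>0$, the requirement of Definition \ref{def:secure} fails along a sequence $M\to\infty$. Pass to a subsequence that has a limit path $Z$. By \eqref{eq:quad}, we can choose $s$ such that
\[
\frac{q(Z(s))}{(\lambda_0+s)^2}-\frac{C}{\lambda_0+s}>\gamma-\frac\delta2 ,
\]
where $C$ is the constant in \eqref{eq:late}. Let $T=\lfloor Ms\rfloor$. For a large $M$ in the subsequence, FP satisfies
\[
G(\mu(T))-\frac{CM}{\lambda+T}>\gamma-\frac\delta2 .
\]
Fix this $M$. Ties have probability zero, so dominated convergence and induction over the first $T$ rounds show that $\mu(T)$ under SFP tends to $\mu(T)$ under FP as $\beta\to\infty$. By \eqref{eq:late}, $\liminf_tG(\mu(t))\ge\gamma-\delta$ for all large $\beta$ and for $\beta=\infty$. This is a contradiction. Q.E.D.

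\emph{\textbf{Remarks:} The monotonicity of $q(\dot Z)$ is a population counterpart of the improvement principle of Monderer and Sela \cite{MSe}. The proof uses no derivative of $F$.}

\subsection*{Proof of Theorem \ref{thm:early}}

Let $N=|I|$, $Q=[-1,1]^I$ and $\ell(m)=\sum_i|(Pm)_i|^{\alpha-1}\in(0,\infty]$. No row of $P$ is zero and $\alpha>0$, so $\ell$ is integrable on $Q$. We will use the one-sided estimate
\begin{equation}\label{eq:secant}
|\varphi(y)-\varphi(y')|\le2|y|^{\alpha-1}|y-y'|\qquad(y\ne0,\ y'\in\R).
\end{equation}
To check it, take $y>0$. For $y'\ge0$, concavity bounds the secant slope by $\varphi(y)/y$. For $y'<0$, the slope is at most $2(y+|y'|)^{\alpha-1}$.

Call $m^0\in Q$ \emph{regular} if \eqref{eq:ode} has a solution $m:[0,\infty)\to Q$ from $m^0$ along which $\ell$ is locally integrable. By \eqref{eq:secant} and Gronwall's inequality, this is then the only solution from $m^0$. We denote it by $\Psi_\tau(m^0)$.

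For $\delta\in\{1,\frac12,\frac13,\dots\}$, put $\varphi_\delta(y)=y(y^2+\delta^2)^{(\alpha-1)/2}$. These smooth functions converge to $\varphi$ uniformly on $[-1,1]$, and
\begin{equation}\label{eq:smooth}
|\varphi_\delta|\le|\varphi|,\qquad\varphi_\delta'(y)\ge\alpha(y^2+\delta^2)^{(\alpha-1)/2}.
\end{equation}
Let $\Psi^\delta_\tau$ be the flow of $\dot m=\varphi_\delta(Pm)-m$. It maps $Q$ into itself for $\tau\ge0$.

\begin{lemma}\label{lem:flow}
Almost every $m^0\in Q$ is regular. For regular $m^0$, we have $\Psi_\tau^\delta(m^0)\to\Psi_\tau(m^0)$ as $\delta\to0$, locally uniformly in $\tau$. The preimage of a null set under $\Psi_\tau$ is null.
\end{lemma}

\begin{proof}
Since $P_{ii}=0$, the smoothed vector field has divergence $-N$. Thus $\Psi^\delta_\tau$ multiplies volumes by $e^{-N\tau}$, and
\[
\int_Q\int_0^\infty e^{-(N+1)\tau}\,\ell(\Psi^\delta_\tau(m^0))\,d\tau\,dm^0\le\int_Q\ell<\infty .
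\]
By Fatou's lemma, for almost every $m^0$ the inner integral is bounded along some sequence $\delta\to0$. By the Arzel\`a--Ascoli theorem, a subsequence of these trajectories converges to a solution of \eqref{eq:ode}. By Fatou's lemma again, $\ell$ is locally integrable along this solution. So $m^0$ is regular.

For any regular $m^0$, compactness and uniqueness give the convergence of the whole sequence. For an open set $O$, Fatou's lemma then yields
\[
\mathrm{vol}(\Psi_\tau^{-1}O)\le\liminf_{\delta\to0}\mathrm{vol}\big(Q\cap(\Psi^\delta_\tau)^{-1}O\big)\le e^{N\tau}\mathrm{vol}(O).
\]
The last claim follows by covering a null set with open sets of small volume.
\end{proof}

\begin{lemma}\label{lem:singular}
The regular points $m^0$ for which $\min_i|(P\Psi_\tau(m^0))_i|\to0$ as $\tau\to\infty$ form a null set.
\end{lemma}

\begin{proof}
The matrix $S=\diag(\pi)P$ is symmetric and nonzero, and it has zero trace. Let $\mathcal V$ be the span of its eigenvectors with positive eigenvalues, and let $N_+=\dim\mathcal V\ge1$. We equip $\mathcal V$ with the inner product $u^\top Sv$. The Euclidean projection $\Pi$ onto $\mathcal V$ satisfies
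\begin{equation}\label{eq:proj}
v^\top Sv\le(\Pi v)^\top S(\Pi v)\qquad\text{for all }v .
\end{equation}
Fix $\delta$ and a slice $\Sigma=Q\cap(u+\mathcal V)$.

\emph{The flow does not fold the slice.} Let $v(\tau)$ be the difference of two trajectories of $\Psi^\delta$. Since $\varphi_\delta$ is increasing, $\frac d{d\tau}v^\top Sv\ge-2v^\top Sv$. For distinct starting points in $\Sigma$, the quantity $v^\top Sv$ therefore stays positive. By \eqref{eq:proj}, $\Pi\Psi^\delta_\tau$ is injective on $\Sigma$.

\emph{The flow stretches the slice.} Fix a trajectory $m(\tau)$ that starts in $\Sigma$. Let $B(\tau)$ be the $N\times N_+$ matrix obtained by applying the derivative of $\Psi_\tau^\delta$ to an orthonormal basis of $\mathcal V$. Then
\[
\dot B=DSB-B,\qquad D=\diag\big(\varphi_\delta'((Pm)_i)/\pi_i\big).
\]
The matrix $\Omega=B^\top SB$ starts at the identity and satisfies $\dot\Omega=2B^\top SDSB-2\Omega$. Hence it stays positive definite, and
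\[
\frac d{d\tau}\,\frac12\ln\det\Omega=\tr(D\widehat S)-N_+,\qquad\text{where }\widehat S=SB\Omega^{-1}B^\top S\succeq0 .
\]
We claim that $\widehat S\succeq S$. Given $v$, the vector $v'=v-B\Omega^{-1}B^\top Sv$ is $S$-orthogonal to the range of $B$, and
\[
v^\top Sv=v^\top\widehat Sv+v'^\top Sv' .
\]
If $v'^\top Sv'$ were positive, $S$ would be positive definite on a space of dimension $N_++1$, which is impossible. This proves the claim. Since $S$ has zero diagonal, it follows that
\[
\tr(D\widehat S)\ge\lambda_{\max}\big(D^{1/2}\widehat SD^{1/2}\big)\ge\lambda_{\max}\big(D^{1/2}SD^{1/2}\big)\ge\max_{i\ne j}|S_{ij}|\sqrt{D_{ii}D_{jj}} .
\]
Every row of $S$ has a nonzero entry, and $D_{jj}\ge\alpha/2$ on $Q$ by \eqref{eq:smooth}. So there is a constant $c>0$, independent of $\delta$, such that
\[
\tr(D\widehat S)\ge c\,\psi_\delta(m),\qquad\psi_\delta(m)=\max_i\big((Pm)_i^2+\delta^2\big)^{(\alpha-1)/4}.
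\]

\emph{Comparison of volumes.} By \eqref{eq:proj}, the Jacobian of $\Pi\Psi_\tau^\delta$ on $\Sigma$ is at least $\sqrt{\det\Omega}$. This map is injective, and its image lies in the bounded set $\Pi Q$. We change variables on each slice and then integrate over the slices. This gives
\[
\int_Q\exp\Big(\int_0^\tau\big[c\,\psi_\delta(\Psi^\delta_{\tau'}(m^0))-N_+\big]\,d\tau'\Big)dm^0\le C,
\]
with $C$ independent of $\delta$ and $\tau$. By Lemma \ref{lem:flow} and Fatou's lemma, the same bound holds with $\Psi$ and $\psi_0$ in place of $\Psi^\delta$ and $\psi_\delta$. On the set in the statement, the integrand then tends to infinity with $\tau$. A last application of Fatou's lemma shows that this set is null.
\end{proof}

Let $m^*$ be a rest point of \eqref{eq:ode} with no zero coordinate. The vector field is smooth near $m^*$. Its Jacobian there is $D^*P-\mathrm{Id}$, where $D^*$ is diagonal with
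\[
D^*_{ii}=\alpha|(Pm^*)_i|^{\alpha-1}=\alpha|m_i^*|^{2-p}.
\]
This Jacobian is self-adjoint for the inner product $\langle u,v\rangle_*=\sum_i\pi_iu_iv_i/D^*_{ii}$, and
\begin{equation}\label{eq:jac}
\langle v,(D^*P-\mathrm{Id})v\rangle_*=\langle v,Pv\rangle-\frac1\alpha\sum_i\pi_i|m_i^*|^{p-2}v_i^2 .
\end{equation}
Thus $m^*$ is stable exactly when the Jacobian has no positive eigenvalue.

\begin{lemma}\label{lem:generic}
For almost every $m^0\in Q$, the trajectory $\Psi_\tau(m^0)$ converges to a stable profile.
\end{lemma}

\begin{proof}
Let $\mathcal L(m)=\frac12\langle m,Pm\rangle-\frac1p\sum_i\pi_i|m_i|^p$. Its partial derivatives are $\pi_i((Pm)_i-\varphi^{-1}(m_i))$. Along \eqref{eq:ode},
\[
\dot{\mathcal L}=\sum_i\pi_i\big((Pm)_i-\varphi^{-1}(m_i)\big)\big(\varphi((Pm)_i)-m_i\big)\ge0,
\]
with equality only at rest points. This derivative is integrable and uniformly continuous in $\tau$, so it tends to zero. Hence every limit point of a trajectory is a rest point. By Lemmas \ref{lem:flow} and \ref{lem:singular}, almost every trajectory has a limit point $m^*$ with no zero coordinate.

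Near $m^*$, the function $\mathcal L$ is real analytic and $\dot{\mathcal L}\ge c|\nabla\mathcal L|\,|\dot m|$. The \L ojasiewicz inequality \cite{Loj} provides $\chi\in(0,1)$ such that $|\nabla\mathcal L|\ge c|\mathcal L-\mathcal L(m^*)|^{1-\chi}$ near $m^*$. If $\mathcal L$ reaches the value $\mathcal L(m^*)$, the trajectory is constant from then on. Otherwise, near $m^*$,
\[
-\frac d{d\tau}\big(\mathcal L(m^*)-\mathcal L\big)^\chi\ge c|\dot m| .
\]
Fix a small ball around $m^*$. Once the trajectory is close enough to $m^*$, this bound on its length prevents it from leaving the ball. Therefore it converges to $m^*$.

It remains to exclude the rest points that have no zero coordinate and are not stable. Near such a point, the time-one map is a local diffeomorphism whose derivative has an eigenvalue larger than $1$. By the center-stable manifold theorem \cite[Theorem III.7]{Shu}, the point has an open neighborhood with the following property: the points whose forward orbits stay in it lie in a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover all such rest points. A trajectory converging to one of them therefore lies, at some integer time, in one of countably many null sets. By Lemma \ref{lem:flow}, the corresponding initial points form a null set.
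\end{proof}

The last lemma returns to discrete time. The time horizon grows with $M$ and $m^*$ may be degenerate, so we need a quantitative error bound.

\begin{lemma}\label{lem:shadow}
Let $r_0\ge1$. Suppose that $b/r_0\in Q$ is regular and that $m(\tau)=\Psi_\tau(b/r_0)$ converges to a stable profile $m^*$. Then the conclusion of Theorem \ref{thm:early} holds for $b$ and $m^*$.
\end{lemma}

\begin{proof}
Let $M>r_0$. Define $r_{t+1}=r_t+(r_t/M)^\alpha$, and let $t_M$ be the last time with $r_t\le M$. Then $M-1<r_{t_M}\le M$. Since $r_{t+1}/r_t\le1+M^{-\alpha}$, we have
\[
r_{t+1}^{1-\alpha}-r_t^{1-\alpha}=(1-\alpha)M^{-\alpha}\big(1+O(M^{-\alpha})\big).
\]
Hence $t_M/M\to1/(1-\alpha)$.

Put $\widehat m_t=X(t)/r_t$. By the homogeneity of $\varphi$, recursion \eqref{eq:early} reads
\[
\widehat m_{t+1}=\widehat m_t+h_t\big(\varphi(P\widehat m_t)-\widehat m_t\big),\qquad h_t=1-\frac{r_t}{r_{t+1}}\le M^{-\alpha}.
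\]
By induction $\widehat m_t\in Q$, so $\|X(t)\|_\infty\le M$ for $t\le t_M$. Place $\widehat m_t$ at time $\tau_t=\sum_{t'<t}h_{t'}$, and let $\widehat m(\tau)$ be the linear interpolation. The step $h_t$ lies between $\frac12\ln(r_{t+1}/r_t)$ and $\ln(r_{t+1}/r_t)$. Therefore $\tau_{t_M}\to\infty$ and $\tau_{t_M}\le\ln M$.

The vector field $\mathcal F(m)=\varphi(Pm)-m$ is $\alpha$-H\"older on $Q$. So for almost every $\tau$,
\[
\Big|\frac{d\widehat m}{d\tau}-\mathcal F(\widehat m)\Big|\le CM^{-\alpha^2}.
\]
By \eqref{eq:stable}, \eqref{eq:jac} and the continuity of the Jacobian, there is a ball around $m^*$ on which
\[
\langle\mathcal F(u)-\mathcal F(v),u-v\rangle_*\le\tfrac{\alpha^2}2\|u-v\|_*^2 .
\]
Choose $T$ such that $m(\tau)$ lies in the concentric ball of half the radius for all $\tau\ge T$.

On $[0,T]$, regularity, \eqref{eq:secant} and Gronwall's inequality give $|\widehat m-m|\le CM^{-\alpha^2}$. For $T\le\tau\le\tau_{t_M}$, and as long as $\widehat m$ stays in the larger ball, Gronwall's inequality gives
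\[
\|\widehat m(\tau)-m(\tau)\|_*\le CM^{-\alpha^2}e^{\alpha^2\tau/2}\le CM^{-\alpha^2/2}.
\]
For large $M$, this bound keeps $\widehat m$ in the ball up to time $\tau_{t_M}$. Hence $\widehat m_{t_M}\to m^*$. Since $r_{t_M}/M\to1$, the lemma follows.
\end{proof}

For each integer $r_0\ge1$, Lemmas \ref{lem:flow} and \ref{lem:generic} show that almost every $b\in r_0Q$ satisfies the hypothesis of Lemma \ref{lem:shadow}. These cubes cover $\R^I$, which proves the theorem. Q.E.D.

\emph{\textbf{Remarks:} Lemma \ref{lem:flow} follows the approach to almost-everywhere uniqueness through one-sided estimates in \cite{CC}. Lemma \ref{lem:singular} adapts Wojtkowski's method of measuring expansion by an indefinite quadratic form \cite{Woj}. The covering argument in Lemma \ref{lem:generic} is used for replicator dynamics in \cite{PP}.}

\section*{Appendix B: Proofs omitted in Section 4.1}

\subsection*{Proof of Corollary \ref{cor:ratios}}

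Let $L\ge1$, $\alpha=1/(1+L)$ and $\gamma\ge e^{-L}$. Then $(1+\alpha)/(1-\alpha)=1+2/L$ and $(1+L)^{1/L}\le2$. Therefore
\begin{equation}\label{eq:tune}
(\alpha\gamma)^{\frac{1+\alpha}{1-\alpha}}\ge\frac{\alpha\gamma}{4e^2}\ge\frac{\gamma}{30(1+L)} .
\end{equation}
Together with Theorem \ref{thm:main}, this proves part 2.

Part 1 follows from the known bound $g\ge1/n$ \cite{CW}, whose proof we recall. Choose a uniformly random maximum matching of the complete graph on $V$. It contains each pair with probability at least $1/n$. Give each matched pair sides that satisfy its edge, if it has one. Then flip each pair, and the unmatched vertex if there is one, independently with probability $1/2$. Edges outside the matching contribute zero in expectation, so the expected gain is at least $1/n$.

For $\alpha=1/2$, Theorem \ref{thm:main} gives the gain $g^3/8$. Since $0\le g\le1$,
\[
16\,(1+g^3/8)-9\,(1+g)=(1-g)(7-2g-2g^2)\ge0 .
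\]
This proves part 3. Q.E.D.

\subsection*{Proof of Theorem \ref{thm:near}}

Let $\|\cdot\|$ be the norm associated with $\langle\cdot,\cdot\rangle$. In this norm $P$ is a self-adjoint contraction. Define
\[
\mathcal E(v)=\langle v,v-Pv\rangle=\frac1{2W}\sum_{i,j}|J_{ij}|\big(v_i-\sgn(J_{ij})v_j\big)^2 .
\]
We have $\|v-Pv\|^2\le2\mathcal E(v)$. Moreover, applying an odd function with Lipschitz constant $\kappa$ to each coordinate multiplies $\mathcal E$ by at most $\kappa^2$.

Let $\clip(y)=\max\{-1,\min\{1,y\}\}$. For $\alpha=1-\varepsilon$ and $y\in[0,1]$, we have $y\le y^\alpha\le\alpha y+\varepsilon$. Hence $|f-\clip|\le\varepsilon$.

Take $b$ as in Theorem \ref{thm:early}, with stable profile $m$, and let $Z$ be a limit path from $b$. Put $y(s)=PZ(1/\varepsilon+s)$. Then $\dot y=Pf(y)$ and $y(0)=Pm$, and current play is $f(y(s))$. Since $m=f(Pm)$, we have $\|m-Pm\|\le\varepsilon$, and so $\mathcal E(m)\le\varepsilon$.

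We compare $y$ with the solution of the decoupled system $\dot{\tilde y}=\clip(\tilde y)$, $\tilde y(0)=m$. Put
\[
v(s)=\clip(\tilde y(s))=\clip(e^sm),\qquad\text{so that}\qquad\mathcal E(v(s))\le e^{2s}\varepsilon .
\]
We have
\[
\dot y-\dot{\tilde y}=P\big(f(y)-\clip(y)\big)+P\big(\clip(y)-\clip(\tilde y)\big)-(v-Pv).
\]
The right side has norm at most $\varepsilon+\|y-\tilde y\|+e^s\sqrt{2\varepsilon}$. Gronwall's inequality gives $\|y-\tilde y\|\le3(1+s)e^s\sqrt\varepsilon$, and hence $\|f(y)-v\|\le4(1+s)e^s\sqrt\varepsilon$. Both $f(y)$ and $v$ have norm at most $1$, so
\begin{equation}\label{eq:near}
q(f(y(s)))\ge\|v(s)\|^2-e^{2s}\varepsilon-8(1+s)e^s\sqrt\varepsilon .
\end{equation}

It remains to bound $\|v(s)\|$. Since $p-2\ge\varepsilon$, Lemma \ref{lem:cert} gives $\sum_i\pi_i|m_i|^\varepsilon\ge\alpha g\ge1-2\varepsilon$. By Markov's inequality,
\[
1-\|v(s)\|^2\le\sum_{i:\,|m_i|<e^{-s}}\pi_i\le\frac{2\varepsilon}{1-e^{-\varepsilon s}}\le2\varepsilon+\frac2s .
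\]
Take $s=\frac14\ln(1/\varepsilon)$. Then the right side of \eqref{eq:near} is at least $1-C/\ln(1/\varepsilon)$ for an absolute constant $C$. Proposition \ref{prop:ratchet} completes the proof. Q.E.D.

\section*{Appendix C: Definitions and Proofs omitted in Section 4.2}

\subsection*{Pairwise Power-Law Priors}

Suppose that $v\in\R^k$ has sum zero and is orthogonal to $(\A\zeta)_i$ for all $\zeta\in\mathcal T$. Since $x^\circ$ is a completely mixed equilibrium, $v$ is then orthogonal to the payoff vector of population $i$ at every profile. Nondegeneracy forces $v=0$. Thus $\zeta\mapsto(\A\zeta)_i$ maps onto the vectors with sum zero. Using a linear right inverse, we can realize any bounded law of inclinations, up to an irrelevant additive constant, by a bounded law of $\zeta$.

Let $K=\binom k2$. We specify the inclinations in population $i$ as follows.
\begin{itemize}
\item With probability $\rho$, draw a pair $a<a'$ uniformly, and draw $\xi$ and $\sigma$ as in Definition \ref{def:power}. Set $\theta_a=\xi\sigma$ and $\theta_{a'}=-\xi\sigma$.
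\item With probability $1-\rho$, draw a strategy $a$ with probability $(x^\circ_{ia}-\rho/k)/(1-\rho)$. Set $\theta_a=0$.
\end{itemize}
In both cases, the remaining coordinates are independent and uniform on $[-4,-3]$. Assumption \ref{as:prior} holds.

\subsection*{Proof of Theorem \ref{thm:general}}

Let $I$ be the set of triples $(i,a,a')$ with $a<a'$, and give such a triple the weight $\pi_i/K$. Define a map $\Lambda:\R^I\to\mathcal T$ and a matrix $P$ by
\[
(\Lambda m)_i=\frac\rho{2K}\sum_{a<a'}m_{iaa'}(e_a-e_{a'}),\qquad
P_{iaa',\,jcc'}=\frac{\rho\,(e_a-e_{a'})^\top A_{ij}(e_c-e_{c'})}{4Kd_i},
\]
where $A_{ij}=0$ if $j\notin V_i$. The matrix $P$ has the required symmetry and zero diagonal, and its absolute row sums are at most $\rho$. By nondegeneracy, no row is zero. So $P$ is admissible. Direct substitution gives
\begin{equation}\label{eq:reduce}
(e_a-e_{a'})^\top(\A\Lambda m)_i=2(Pm)_{iaa'},\qquad q(\Lambda m)=\rho\,\langle m,Pm\rangle .
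\end{equation}

Suppose that $\|m\|_\infty\le1$. By \eqref{eq:reduce}, the coordinates of $(\A\Lambda m)_i$ differ by at most $2$. Hence no agent chooses a strategy whose inclination lies in $[-4,-3]$. The agents with the pair $a<a'$ play on average
\[
\tfrac12(e_a+e_{a'})+\tfrac12\varphi\big((Pm)_{iaa'}\big)(e_a-e_{a'}).
\]
Averaging over all agents, we obtain
\begin{equation}\label{eq:conj}
F(\A\Lambda m)=\Lambda\varphi(Pm)\qquad\text{whenever }\|m\|_\infty\le1 .
\end{equation}

For $v\in\mathcal T$, we have $\sum_{a<a'}(v_{ia}-v_{ia'})(e_a-e_{a'})=kv_i$. So the vector with coordinates $m_{iaa'}=(v_{ia}-v_{ia'})/2$ satisfies $\Lambda m=\rho v/(2(k-1))$. In particular, $\Lambda$ is onto. If $v=x-x^\circ$ for an optimal profile $x$, then $\|m\|_\infty\le1$, and \eqref{eq:reduce} gives
\[
g_P\ge\frac{\rho g}{4(k-1)^2}\ge\frac{\rho g}{4k^2}.
\]

By Fubini's theorem, almost every $b\in\mathcal T$ equals $\Lambda b'$ for some $b'$ to which Theorem \ref{thm:early} applies. Let $m^*$ be the corresponding stable profile. By \eqref{eq:conj}, up to time $t_M$ the FP trajectory is the image under $\Lambda$ of the solution of \eqref{eq:early} from $b'$. At $s_0=1/(1-\alpha)$, every limit path therefore has $Z(s_0)=\dot Z(s_0)=\Lambda m^*$. By \eqref{eq:reduce} and Lemma \ref{lem:cert},
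\[
q(\dot Z(s_0))=\rho\,\langle m^*,Pm^*\rangle\ge\rho\,(\alpha g_P)^{\frac{1+\alpha}{1-\alpha}} .
\]
Proposition \ref{prop:ratchet} gives the first claim, and \eqref{eq:tune} with $\gamma=\rho g/(4k^2)$ gives the second. Q.E.D.

\section*{Appendix D: Proofs omitted in Section 5}

\subsection*{Hub Networks}

Let $B$ be a symmetric $N\times N$ matrix with zero diagonal and absolute row sums equal to $1$. Suppose that its largest eigenvalue $g_0>0$ has the all-ones vector $\mathbf 1$ as an eigenvector. Suppose also that $Bz=0$ for some $z\in\{\pm1\}^N$. Then $z$ is orthogonal to $\mathbf 1$.

Given $\eta\in(0,1)$ and $\nu\ge0$, build a network with $N$ core populations, a hub $o$ and a partner $o'$, and with the weights
\[
J_{ij}=\frac{(1-\eta)B_{ij}}N,\qquad J_{io}=\frac{\eta z_i}N,\qquad J_{oo'}=\nu .
\]
The partner is omitted if $\nu=0$. Each core population has $d_i=1/N$, and $W=1+\eta+2\nu$. The profile $\bar z=(z,1,1)$ satisfies $P\bar z=(\eta z,1,1)$, so it is a strict equilibrium. Evaluating the gain at $\bar z$ and at the all-ones profile gives
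\begin{equation}\label{eq:hub}
G(\bar z)=\frac{2\eta+2\nu}{W},\qquad g\ge\frac{(1-\eta)g_0+2\nu}{W}.
\end{equation}

Let $\mathcal S$ be the space of vectors whose core part is a multiple of $z$. It is invariant under $P$. Its orthogonal complement consists of the core vectors orthogonal to $z$, and there $P$ acts as $(1-\eta)B$. Let $\mathcal C$ be the convex cone of vectors in $\mathcal S$ whose coordinates have strictly the same signs as those of $\bar z$. Both $P$ and $f$ map $\mathcal C$ into itself.

\begin{lemma}\label{lem:lock}
Let $\alpha\in(0,1]$. If $X(t_M)/M\to Z_0\in\mathcal C$ for some times $t_M$, then FP locks into $\bar z$.
\end{lemma}

\begin{proof}
The equation $\dot Z=f(PZ)$ has a solution from $Z_0$ that stays in $\mathcal C$. Along it, each $\bar z_i(PZ)_i$ is increasing, with derivative at least $\bar z_i(Pf(PZ_0))_i>0$. So all these quantities exceed $2$ at some finite time.

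They also stay away from zero, so the vector field is Lipschitz near this solution. From time $t_M$ on, $X(t)/M$ is an Euler scheme with step $1/M$, and it converges to the solution on bounded intervals. For large $M$, there is therefore a round $t$ with $\bar z_i(PX(t))_i>M$ for all $i$. In that round $\bar z$ is played. Adding $\bar z$ to $X$ preserves these inequalities, so $\bar z$ is played in all later rounds.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:fail}}

Let $z=(1,1,-1,-1)$. For part 1, take $J_{12}=J_{34}=1+\delta$ and $J_{13}=J_{24}=1-\delta$. Then $g=1$ and $Pz=\delta z$, so $z$ is a strict equilibrium of gain $\delta$. With homogeneous beliefs, play in round $t$ is $\sgn(PX(t))$. If $z_i(Pb)_i>0$ for all $i$, then $z$ is played in every round.

For part 2, let $\kappa=\delta/2\le1/4$. Let $B_\kappa$ be the symmetric matrix with zero diagonal and
\[
B_{12}=B_{34}=\tfrac12-\kappa,\qquad B_{13}=B_{24}=\tfrac12,\qquad B_{14}=B_{23}=-\kappa .
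\]
Its eigenvalues are $1-2\kappa$ (for $\mathbf 1$), $0$ (for $z$), $2\kappa$ and $-1$. Form the hub network with $\eta=\kappa^2$ and $\nu=\kappa$. Then $W=(1+\kappa)^2$, and \eqref{eq:hub} gives
\[
G(\bar z)=\frac{2\kappa}{1+\kappa}\le\delta,\qquad g\ge\frac{1-\kappa}{1+\kappa}\ge1-\delta .
\]
On $\mathcal S$, the eigenvalues of $P$ are $0$ and $\pm\vartheta$, where
\[
\vartheta^2=\frac{\eta^2+\nu}{\eta+\nu}\ge\frac1{1+\kappa}>(1-2\kappa)^2 .
\]
Hence $\vartheta$ is the largest eigenvalue of $P$, and it is simple. Its eigenvector $v=(\eta z,\vartheta,1)$ lies in $\mathcal C$.

For $\alpha=1$, we have $X(t)=(\mathrm{Id}+P/M)^tb$ until $\|X(t)\|_\infty$ exceeds $M$. Suppose that $\langle b,v\rangle>0$, and let $t_M$ be the first time with $\|X(t)\|_\infty\ge M/2$. Since $\|X(t)\|_\infty\le e^{t/M}\|b\|_\infty$, we have $t_M/M\to\infty$. The components along the other eigenvectors are therefore negligible at time $t_M$, and
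\[
\frac{X(t_M)}{M}\to\frac{v}{2\|v\|_\infty}.
\]
By Lemma \ref{lem:lock}, FP locks into $\bar z$. By symmetry, it locks into $-\bar z$ if $\langle b,v\rangle<0$. Q.E.D.

\subsection*{Proof of Theorem \ref{thm:tight}}

Let $R$ be the $l$-th tensor power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2\,\mathrm{Id}$. It is symmetric, its entries are $\pm1$, its eigenvalues are $\pm2^l$, and $R\mathbf 1=2^l\mathbf 1$. Let $B_0$ be the matrix of the previous proof with $\kappa=0$. Form the hub network with
\[
B=4^{-l}B_0\otimes R,\qquad z=(1,1,-1,-1)\otimes\mathbf 1,\qquad g_0=2^{-l},\qquad\eta=(\alpha g_0)^{1+\alpha},\qquad\nu=0 .
\]
It has $4^{l+1}+1$ populations. Since $\eta\le g_0\le1/2$, \eqref{eq:hub} gives $g\ge g_0/3$. The core contributes at most $g_0$ to the gain and the hub at most $2\eta$, so $g\le3g_0$.

Put $u=\eta^{\alpha/(1-\alpha^2)}$, so that $u=(\eta u^\alpha)^\alpha$. Then $m^*=(uz,u^\alpha)$ is a rest point of \eqref{eq:ode}. It lies in $\mathcal C$ and in the interior of $Q$. On the core, $|(Pm^*)_i|=(\alpha g_0)^{1/(1-\alpha)}$, and hence $D^*_{ii}=1/g_0$.

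On the orthogonal complement of $\mathcal S$, the eigenvalues of $D^*P$ are thus at most $1-\eta$. On the plane $\mathcal S$, the map $D^*P$ has trace zero and satisfies $D^*Pm^*=\alpha m^*$, so its eigenvalues are $\pm\alpha$. All eigenvalues of $D^*P-\mathrm{Id}$ are therefore negative. So $m^*$ is stable, and every $b$ close to $m^*$ is regular and has a trajectory converging to $m^*$. By Lemma \ref{lem:shadow} with $r_0=1$ and Lemma \ref{lem:lock}, FP locks into $\bar z$ from all such $b$. Finally, by \eqref{eq:hub},
\[
\frac{G(\bar z)}g\le\frac{2\eta}{(1-\eta)g_0}\le4\alpha g_0^\alpha\le\frac4{e\,l\ln2}\le\frac3l .
\]
Q.E.D.

\end{document}
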